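# Causal order from polylogarithmically many samples: adaptivity replaces observational data in linear Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observational and interventional samples are needed to put the $d$ variables of a linear Gaussian Structural Equation Model (SEM) in approximate causal order. The graph may be arbitrarily dense, the noise variances are unknown, and neither faithfulness nor a minimum edge strength is assumed. For designs fixed in advance, with intervention values of unit average power and amplitude at most $a$, we show that $1+\sqrt d/a$ interventional samples are necessary and sufficient, up to logarithmic factors. For bounded fixed designs, observational data therefore has exponential value: $O(d)$ observations reduce the interventional requirement from about $\sqrt d$ to $O(\log d)$.

Our main theorem shows that adaptivity can replace those observations. With intervention values in $[-1,1]$ and *no* observational data, a polylogarithmic number of adaptively chosen samples suffices, and the order is computed in nearly linear time. The proof shows that acyclicity makes a certain feedback loop unstable, so that the experiment amplifies its own noise into information about the order. When only the average power is constrained, the minimax loss from $m$ interventional samples is $1/m$ up to logarithmic factors, however many observations are available.

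## 1 Introduction

Observations alone generally leave the direction of causal relations in a Gaussian system undetermined. Interventions resolve the ambiguity, but each interventional sample may be expensive. An experimenter needs to know how many such samples are required, and how many of them cheap observations can save.

Lungu, Dhir, van der Wilk and Kontoyiannis (2026) study this question for two variables and an intervention value fixed in advance. They compute the exponent at which the posterior concentrates on the true direction. One of their findings is that, even when the cause is manipulated, it can pay to spend part of the budget on observation, provided the intervention is *conservative*, meaning small relative to the natural variation of its target. They leave high-dimensional models for future work.

We take up that setting, with the *causal order* as the $d$-variable counterpart of the direction. Dense models present a new difficulty. Their typical edge weight is of order $d^{-1/2}$, so with bounded interventions it takes about $d$ samples to see a single edge. Any method that uses far fewer samples must orient edges that it cannot detect.

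The first part of this paper treats fixed designs. We determine the dependence of their sample complexity on the dimension and on the intervention amplitude, up to logarithmic factors. The bivariate phenomenon reappears on a much larger scale: a conservative fixed design needs about $\sqrt d$ interventional samples on its own, and only $O(\log d)$ when observations are plentiful.

The second part shows that this dependence on observational data comes from fixing the design. If each intervention value may depend on earlier responses, then polylogarithmically many conservative samples suffice *in total*. Adaptivity thus gives an exponential saving, and the order of a dense model can be learned long before its weights. The savings are asymptotic, since the degree of our polylogarithm is large.

## 2 Related work

The classical theory counts experiments, each of which reveals an entire distribution. Eberhardt et al. (2005) show that about $\log_2 d$ multi-variable experiments identify any causal graph, and Choo and Shiragur (2023) quantify the value of adaptivity in the same idealized setting. We count individual samples.

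Hauser and Bühlmann (2015) prove consistency for mixed Gaussian data in fixed dimension. Acharya et al. (2023) determine the trade-off between the two kinds of sample for a pair of discrete variables. Hütter and Rigollet (2020) obtain nearly minimax rates for the weights of sparse linear models under interventions, and Gao et al. (2022) determine the observational sample complexity of graph recovery under equal variances. In both of these high-dimensional results the sample size grows at least linearly with the in-degree. Xu and Zhang (2026) analyze adaptive single-node interventions for a fixed number of nodes and a minimum edge strength.

The causal order is itself the target of Rolland et al. (2022), whose loss we use in weighted form, and of Chevalley et al. (2025). The latter bound the expected number of misordered edges, given exact interventional distributions and a faithfulness condition. To our knowledge, no earlier result recovers the order of general dense models from $o(d)$ samples.

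Our proofs use several established ideas. The adaptive procedure draws on recursive sparse cuts (Leighton and Rao, 1999), Cheeger rounding (Alon, 1986), matrix balancing (Osborne, 1960) and noisy power iteration (Hardt and Price, 2014). The new ingredient is Lemma B.1, which handles a non-reversible chain that is accessible only through noisy products with bounded vectors. The proof of Theorem 4.3 uses precision sampling (Andoni et al., 2011), random labels (Cohen, 1997), random radii (Calinescu et al., 2005) and random pivots of the kind used for reachability by Fineman (2018). The covariance recursion in our lower bound is familiar from wide random networks (Lee et al., 2018).

## 3 Fixed-design setting

We consider the model
$$X=BX+\omega,\qquad \omega\sim N\big(0,\operatorname{diag}(\tau_1^2,\dots,\tau_d^2)\big),\qquad d\ge3,$$
where $B_{ji}$ is the weight of the edge $i\to j$. The matrix $B$ is *acyclic*: there is an unknown total order $\prec$ such that $B_{ji}=0$ unless $i\prec j$.

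A hard intervention sets $X_i=y_i$ for all $i$ in a target set $J$ and returns one sample. Its *response* $R_j=X_j\mathbb I\{j\notin J\}$ satisfies
$$R=T^Jy+\zeta^J,\tag{1}$$
where $\zeta^J$ is centered Gaussian and does not depend on $y$. For $i\in J$ and $j\notin J$, the entry $T^J_{ji}$ is the sum of the weight products of the paths from $i$ to $j$ that do not re-enter $J$. All other entries are zero.

For $\kappa\ge2$, let $\mathcal M_\kappa$ be the class of models with operator norm $\|B\|\le\kappa$ and
$$\sum_i(T^J_{ji})^2+\operatorname{Var}(\zeta_j^J)\le\kappa^2\qquad\text{for all }J\text{ and }j.\tag{2}$$
Condition (2) says that every variance stays bounded when some nodes are set to independent random signs. Let $\mathcal M^\circ$ be the class with $\|B\|\le\frac12$ and $\frac12\le\tau_j^2\le1$. Setting rows of $B$ to zero does not increase its norm, so $\mathcal M^\circ\subset\mathcal M_2$. All our lower bounds hold on $\mathcal M^\circ$.

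For an order $\sigma$ and a matrix $M$, let $M^\sigma$ keep the entries $M_{ji}$ for which $\sigma$ places $i$ after $j$, and set the others to zero. The loss is
$$L(\sigma)=\frac1d\|B^\sigma\|_F^2 .$$

**Remark 1:** If the nonzero weights have comparable sizes and $\|B\|_F^2\asymp d$, then $L(\sigma)$ is comparable to the fraction of reversed edges. The loss also controls the bias from using $\sigma$ in a later analysis. On $\mathcal M^\circ$, Lemma A.1 applied to $\operatorname{diag}(\tau)^{-1}(I-B)$ shows that the standardized population regressions along $\sigma$ have squared error $O(L(\sigma))$ per node.

A design uses $n$ observational and $m\ge1$ interventional samples. It has *amplitude* $a\in[1,\infty]$ if its intervention vectors $y_1,\dots,y_m$, taken to be zero off the targets, satisfy
$$\|y_t\|_\infty\le a\qquad\text{and}\qquad \mathbb E\sum_{t=1}^m\|y_t\|_2^2\le md .$$
We call the case $a=1$ *conservative*. A design is *fixed* if its targets and values are chosen, possibly at random, before any data are seen. It is *adaptive* if they may depend on earlier samples. We write $\mathcal R_{\rm fix}(n,m,a)$ and $\mathcal R_{\rm ad}(n,m,a)$ for the infimum of $\sup_{\mathcal M_\kappa}\mathbb EL(\hat\sigma)$ over the corresponding designs and all estimators.

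Throughout, $\epsilon\in(0,\frac12]$. The symbols $c$, $C$ and $p$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. Proofs are in the appendices.

### 3.1 Scarce observational data

**Theorem 3.1.** *There are absolute constants $\epsilon_0>0$ and $d_0$ such that:*

*(i) if $d\ge d_0$ and $n+am\le c\sqrt{d/\log d}$, then $\mathcal R_{\rm fix}(n,m,a)\ge\epsilon_0$;*

*(ii) if $m\ge C_\kappa(1+\sqrt d/a)(\epsilon^{-1}\log d)^p$, then $\mathcal R_{\rm fix}(0,m,a)\le\epsilon$, and a polynomial-time estimator attains this bound.*

**Remark 2:** Part (i) is proved for an explicit prior under which all noise variances equal one. Such models are identifiable from the observational distribution (Peters and Bühlmann, 2014), so the obstruction is unrelated to Markov equivalence.

### 3.2 Abundant observational data

The next result follows from a standard selection argument. We include it for comparison.

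**Theorem 3.2.** *If $n\ge Cd/\epsilon$ and $m\ge C\epsilon^{-2}\log d$, then a fixed conservative design achieves $\sup_{\mathcal M^\circ}\mathbb EL(\hat\sigma)\le\epsilon$.*

## 4 Ordering via Adaptive Interventions

Our main result removes the observations from Theorem 3.2.

**Theorem 4.1.** *If $m\ge C_\kappa(\epsilon^{-1}\log d)^p$, then*
$$\mathcal R_{\rm ad}(0,m,1)\le\epsilon .$$
*The design and the estimator use $d\cdot C_\kappa(\epsilon^{-1}\log d)^p$ arithmetic operations.*

We derive this from a statement about matrices. Let $W$ be nonnegative and acyclic, with row sums at most one, and define its backward mass by
$$b(W,\sigma)=\frac1d\sum_{i,j}(W^\sigma)_{ji}.$$
A *probe* for $W$ is a random affine map $O:\mathbb R^d\to\mathbb R^d$ such that, for every $v\in[-1,1]^d$, every $j$ and every $q\ge2$,
$$\mathbb E\,O(v)=Wv,\qquad \|O(v)_j\|_{L^q}\le C_0q .$$
Here $C_0$ is a fixed, sufficiently large absolute constant. A *query* chooses $v\in[-1,1]^d$ and receives $O(v)$ for a fresh independent copy of $O$.

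**Theorem 4.2.** *Given a probe for $W$, one can compute an order with $\mathbb E\,b(W,\hat\sigma)\le9\epsilon$ using $C(\epsilon^{-1}\log d)^p$ adaptive queries and $O(d)$ further operations per query.*

Two conservative samples provide one query to a matrix of squared causal effects. Appendix C gives this reduction.

**Remark 3:** The procedure repeatedly centers the response, amplifies it slightly, clips it and feeds it back. If clipping were rare, the loop would act linearly and remain bounded. A random walk from children to parents would then have to forget its starting point. In an acyclic graph this is possible only if the walk comes to rest. Consequently the loop either develops a large, slowly varying pattern, which gives a sparse cut, or the walk shows a net drift, which gives a direction.

Without the amplitude constraint, we can also determine the dependence on the accuracy.

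**Theorem 4.3.** *For every $n\ge0$ and $m\ge1$,*
$$\frac1{144\,m}\le\mathcal R_{\rm ad}(n,m,\infty)\le\mathcal R_{\rm fix}(0,m,\infty)\le C_\kappa\frac{\log^6(dm)}m .$$

**Remark 4:** The upper bounds in Theorems 3.1, 4.1 and 4.3 use the noise only through (1) and (2). They therefore remain valid when $\omega$ has a non-diagonal covariance, that is, under hidden confounding.

## 5 Interpretation

The table gives the number of interventional samples needed for a small constant loss on $\mathcal M^\circ$. The notation $\tilde\Theta$ suppresses powers of $\log d$.

| Design | Amplitude | Observations | Interventional samples |
|---|---|---|---|
| fixed | $1$ | $0$ | $\tilde\Theta(\sqrt d)$ |
| fixed | $a$ | $0$ | $\tilde\Theta(1+\sqrt d/a)$ |
| fixed | $1$ | $O(d)$ | $O(\log d)$ |
| adaptive | $1$ | $0$ | $(\log d)^{O(1)}$ |

Observational data, large amplitude and adaptivity are thus substitutes. Any one of them gives a polylogarithmic interventional budget, and without all three the budget is polynomial. The upper bounds also apply to a Bayesian using the same design. Under any prior on the class, the order minimizing the posterior expected loss does at least as well on average as our estimator.

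The results have three limitations. First, the exponent $p$ produced by our proof is in the hundreds, so Theorem 4.1 is not a practical protocol. Second, the order is approximate in the sense of $L$. Third, each sample targets about half of the nodes. Large target sets are unavoidable: with at most $k$ targets per sample, the disjoint pairs of Appendix F require $\Omega(d/k)$ samples just to be touched.

## 6 Conclusions

The approximate causal order of a dense linear Gaussian model can be learned from polylogarithmically many bounded interventional samples, with no observations. Fixed bounded designs need about $\sqrt d$ samples for the same task, and for them observational data has exponential value. It remains open to find the optimal logarithmic power for adaptive designs, to determine the fixed-design trade-off when $\sqrt d\ll n\ll d$, and to treat nonlinear mechanisms.

# Supplementary Material

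Squares, absolute values and inequalities of vectors are coordinatewise, and $\circ$ is the coordinatewise product. The standard concentration inequalities used below can be found in Vershynin (2018).

## A Some Lemmata

**Lemma A.1.** *Let $G$ have a positive diagonal and an acyclic off-diagonal part. For any order $\sigma$, write $G=QH$, where $Q$ is orthogonal, $H^\sigma=0$ and $H$ has a positive diagonal. Then*
$$\|Q-I\|_F\le2\|G^{-1}\|\,\|G^\sigma\|_F .$$

*Proof.* We have $\prod_jH_{jj}=\det H=\det G=\prod_jG_{jj}$. The matrix $(G-G^\sigma)H^{-1}$ is triangular in the order $\sigma$, with diagonal entries $G_{jj}/H_{jj}$. By the AM–GM inequality its trace is at least $d$. Also $\operatorname{tr}(G^\sigma G^{-1})=0$, because this product is strictly triangular in a true order of $G$. Since $Q=GH^{-1}$ and $H^{-1}=G^{-1}Q$,
$$\tfrac12\|Q-I\|_F^2=d-\operatorname{tr}Q\le-\operatorname{tr}\big(G^\sigma G^{-1}(Q-I)\big)\le\|G^\sigma\|_F\|G^{-1}\|\,\|Q-I\|_F.\qquad\square$$

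Let $J$ be a uniformly random subset of the nodes, and put
$$W^*_{ji}=\kappa^{-2}\,\mathbb E(T^J_{ji})^2 .$$
This matrix is nonnegative and acyclic, and its row sums are at most one by (2).

**Lemma A.2.** *On $\mathcal M_\kappa$, the matrix $G=(I-B/2)^{-1}$ equals $I+2\,\mathbb ET^J$, and for every order $\sigma$,*
$$L(\sigma)\le16\kappa^4d^{-1}\|G^\sigma\|_F^2\le64\kappa^6\,b(W^*,\sigma).$$

*Proof.* A path with $l\ge1$ edges contributes to $T^J$ with probability $2^{-l-1}$, which gives the identity. The second inequality then follows from Jensen's inequality. For the first, use $\|G^{-1}\|\le\kappa$, $(H^{-1})^\sigma=0$ and Lemma A.1:
$$\tfrac12\|B^\sigma\|_F=\|(G^{-1})^\sigma\|_F\le\|G^{-1}-H^{-1}\|_F=\|G^{-1}(I-Q)\|_F\le2\kappa^2\|G^\sigma\|_F.\qquad\square$$

**Lemma A.3.** *Let $\Gamma$ be a random digraph whose edges $i\to j$ always satisfy $i\prec j$. Its edges may be arbitrarily dependent. From $C\epsilon^{-1}\log^4(d/\epsilon)$ independent copies one can compute an order $\hat\sigma$ such that, for each $j$, a fresh copy contains a backward edge into $j$ with probability at most $2\epsilon$.*

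*Proof.* Start with a single block and refine an ordered partition in rounds. Each round uses fresh graphs $\Gamma_1,\dots,\Gamma_k$, where $k=\lceil2\epsilon^{-1}\log_2(2d)\log d\rceil$.

Put $N_0(j)=\{j\}$. Let $N_{t+1}(j)$ be the union of $N_t(j)$ and of the sets $N_t(i)$ over all edges $i\to j$ of $\Gamma_{t+1}$ inside a block. Draw $t$ uniformly from $\{0,\dots,k-1\}$, and give the nodes independent uniform labels. The *leader* of $j$ is the element of $N_t(j)$ with the largest label. Split each block by leader, in increasing order of the leader's label. A node that is its own leader becomes a singleton in front of its group and is *finished* from then on.

Consider an edge $i\to j$ inside a block. The leader of $i$ cannot be $j$, so the round makes this edge backward only if the leader of $i$ has a larger label than that of $j$. The probability that a fresh graph contains such an edge into $j$ equals the probability that $\Gamma_{t+1}$ would change the leader of $j$. This is
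$$\frac1k\sum_{t<k}\mathbb E\Big[1-\frac{|N_t(j)|}{|N_{t+1}(j)|}\Big]\le\frac1k\,\mathbb E\log|N_k(j)|\le\frac{\log d}k .\tag{3}$$

It remains to bound the number of rounds until $j$ finishes. Given the current partition, let $\Psi=\mathbb E\log_2(2|N_t(j)|)$ if $j$ is unfinished, and $\Psi=0$ otherwise. Suppose $j$ is unfinished, and let $u$ be its leader in this round. Let $N'$ be the set computed from the *next* round's graphs and radius in the *current* partition. It is an independent copy of $N_t(j)$. Put
$$\rho=|\{i\in N':i\succ u\}|\,/\,|N'|.$$
Since $u$ is uniform on $N_t(j)$, symmetry gives $\mathbb E\rho\le\frac12$.

If $u\ne j$, every member of the new block of $j$ follows $u$ in $\prec$. The next set $N''$ therefore has $|N''|\le\rho|N'|$, so
$$\log_2(2|N''|)\le\log_2(2|N'|)-(1-\rho).$$
If $u=j$, the new potential is zero and the right-hand side is nonnegative. Hence $\Psi$ decreases by at least $\frac12$ in expectation.

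From any partition, $j$ thus finishes in at most $2\log_2(2d)$ rounds on average. By Markov's inequality and restarting, it is unfinished after $\lceil4\log_2(2d)\rceil\lceil\log_2(1/\epsilon)\rceil$ rounds with probability at most $\epsilon$. Stop there and order each block arbitrarily. Summing (3) over the rounds that $j$ enters unfinished contributes at most another $\epsilon$. $\square$

## B Proof of Theorem 4.2

Let $C_1$ be a large absolute constant, and set
$$\lambda=\lceil C_1\epsilon^{-4}\log^2d\rceil^{-1},\qquad s=\lambda^{-2},\qquad\nu=\lambda^3,\qquad\delta=\lambda^6 .$$
The procedure maintains an ordered partition $\mathcal C$, initially a single block. Write $i\sim j$ if $i$ and $j$ share a block. Let $\langle f\rangle=d^{-1}\sum_jf_j$, and let $\bar f$ be the vector of blockwise means of $f$. Put
$$\operatorname{in}(\mathcal C)=\frac1d\sum_{i\sim j}W_{ji},$$
$$\mathcal E(f)=\frac1d\sum_{i\sim j}W_{ji}\big[(f_i-f_j)_+-\epsilon(f_j-f_i)_+\big]-\frac{\epsilon}{d\log d}\sum_{A\in\mathcal C}\frac1{|A|}\sum_{i,j\in A}(f_i-f_j)_+ .$$
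A *cut* is a vector $f\in[0,1]^d$ with $\mathcal E(f)\le-\delta/2$.

Sections B.2–B.5 construct a *stage* with the following guarantee. With probability at least $1-\delta^2$, it either correctly reports $\operatorname{in}(\mathcal C)\le2\epsilon$ or returns a cut. We say that it *fails* otherwise.

### B.1 From stages to an order

When a stage returns $f$, draw $u$ uniformly from $[0,1]$. Replace each block by its part in $\{f\le u\}$ followed by its part in $\{f>u\}$. Stop when a stage returns no vector, or after $1/\delta$ stages, and order each block arbitrarily.

We have $\mathbb E_u\,\mathcal E(\mathbb I\{f>u\})=\mathcal E(f)$. For an indicator, $d\,\mathcal E$ equals
$$(\text{weight cut backward})-\epsilon\,(\text{weight cut forward})-\frac\epsilon{\log d}\sum_A\frac{|A'||A''|}{|A|},$$
where $A'$ and $A''$ are the two parts of $A$.

Over the whole run, the weight cut forward is at most $d$. Each split lowers $\sum_A|A|\log|A|$ by at least $|A'||A''|/|A|$, so the last sums total at most $d\log d$.

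Let $\tau$ be the number of cuts made before stopping or the first failure, and let $d\beta$ be the weight they cut backward. Taking expectations gives
$$\mathbb E\beta+\tfrac\delta2\,\mathbb E\tau\le2\epsilon .$$
Thus $\mathbb E\beta\le2\epsilon$ and $\mathbb P(\tau=1/\delta)\le4\epsilon$. A failure occurs with probability at most $\delta\le\epsilon$. Outside these two events, $b(W,\hat\sigma)\le\beta+2\epsilon$. Since $b\le1$ always, $\mathbb E\,b(W,\hat\sigma)\le9\epsilon$.

### B.2 Evaluating a reweighted walk

Define $\psi(u)=\epsilon u+(1-\epsilon)\log\frac{1+e^u}2$. Then
$$\psi(0)=0,\qquad\epsilon\le\psi'\le1,\qquad0\le\psi''\le\tfrac14,\qquad\psi(u)\ge u_+-\epsilon(-u)_+-1.\tag{4}$$
For $\phi\in[-2/\delta,2/\delta]^d$, put
$$\tilde W_{ji}=W_{ji}\,\psi'(\phi_i-\phi_j)\,\mathbb I\{i\sim j\},\qquad w=\tilde W\mathbf 1,\qquad P=I+\tfrac12(\tilde W-\operatorname{diag}w).$$
The matrix $P$ is stochastic and block diagonal, with $P_{jj}\ge\frac12$. Its walk moves only to earlier nodes in $\prec$.

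Round $\phi$ to the nearest $\phi'\in(\delta\mathbb Z)^d$, whose coordinates take at most $\delta^{-3}$ values $l$. Let $\chi$ be constant on blocks, with independent random signs on different blocks. With independent probes $O_l$, the map
$$v\mapsto\Big(\chi_j\sum_l\psi'(l-\phi_j)\,O_l\big(\chi\circ v\circ\mathbb I\{\phi'=l\}\big)_j\Big)_j$$
is affine. For $v\in[-1,1]^d$, its mean is within $\delta/8$ of $\tilde Wv$ in every coordinate, and each coordinate has $L^q$ norm at most $C_0q\delta^{-3}$.

Let $\hat W$ be the average of $C\delta^{-8}\log(d/\delta)$ independent copies of this map. With an independent copy $\hat W'$, put
$$\hat P(v)=v+\tfrac12\big(\hat W(v)-v\circ\hat W'(\mathbf 1)\big).$$
Both $\hat W$ and $\hat P$ are random affine maps. By Bernstein's inequality, for each fixed $v\in[-1,1]^d$,
$$\|\hat W(v)-\tilde Wv\|_\infty\le\delta\quad\text{and}\quad\|\hat P(v)-Pv\|_\infty\le\delta\tag{5}$$
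with probability at least $1-\delta^{10}$. An *evaluation* applies a fresh copy of one of these maps to one vector, and costs at most $C\delta^{-12}$ queries. It is *accurate* if the relevant bound in (5) holds.

### B.3 Trials

A *trial* has two parts. First, draw $x_0$ uniformly from $[-\nu,\nu]^d$ and iterate
$$z_t=x_t-\bar x_t,\qquad x_{t+1}=\operatorname{clip}_{[-1/2,1/2]}\big((1+\lambda)\hat P_t(z_t)\big),\qquad 0\le t<s.\tag{6}$$
Here $\operatorname{clip}$ is coordinatewise projection onto an interval, so $z_t\in[-1,1]^d$. Write $V_t=\langle z_t^2\rangle$.

Second, put $\hat w=\operatorname{clip}_{[0,1]}\hat W(\mathbf 1)$. For each starting vector $f^{(0)}\in\{\hat w,z_0^2,\dots,z_{s-1}^2\}$, compute
$$f^{(u+1)}=\operatorname{clip}_{[0,1]}\hat P(f^{(u)}),\qquad 0\le u<2s .$$

The trial uses at most $5s^2$ evaluations and has one of three outcomes:

- *drift*, if $|\langle f^{(u+1)}\rangle-\langle f^{(u)}\rangle|>2\delta$ at some step;
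- *spread*, if there is no drift and $V_t\ge\nu$ for some $t<s$;
- *void*, otherwise.

In an accurate trial, $\|f^{(u)}-P^uf^{(0)}\|_\infty\le u\delta$. If it also has no drift, then
$$|\langle P^uf^{(0)}\rangle-\langle f^{(0)}\rangle|\le3u\delta\qquad(u\le2s).\tag{7}$$

### B.4 Acyclicity forces instability

**Lemma B.1.** *Let $h=\sum_{t<s}P^{s-t}(z_t^2)$ and $Z=\langle h+P^sh\rangle$. Then*
$$\langle P^sw\rangle\le144\,\mathbb EZ+188s\delta .$$

*Proof.* Fix a set $S$ of nodes and put $\theta=\delta\nu/d$. For the analysis only, run (6) a second time from $x_0'=x_0+\theta\mathbf 1_S$, using the *same* maps $\hat P_t$. Primes refer to this second run.

The initial laws are within total variation distance $\delta$. Since $0\le h,h'\le s$, this gives $\mathbb Eh'\le\mathbb Eh+s\delta$. For large $C_1$ we also have $\theta(1+\lambda)^s\ge1/\delta$, because
$$s\log(1+\lambda)\ge\frac1{2\lambda}\ge\log d+15\log\frac1\lambda .$$

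Define
$$e_t=\frac{x_t'-x_t}{\theta(1+\lambda)^t},\qquad v_t=e_t+\sum_{u<t}\bar e_u .$$
Then $v_0=\mathbf 1_S$, $v_t-\bar v_t=e_t-\bar e_t$ and $v_{t+1}=e_{t+1}+\bar v_t$. Let $\Lambda_t$ be the linear part of $\hat P_t$. Clipping is monotone and 1-Lipschitz, so
$$e_{t+1}=D_t\Lambda_t(v_t-\bar v_t)$$
for a diagonal matrix $D_t$ with entries in $[0,1]$. We may take $(D_t)_{jj}=1$ unless one of the two runs is clipped at $j$.

The vectors $z_t$, $z_t'$ and $v_t$ are independent of $\hat P_t$. As long as $v_t\in[-\frac12,\frac32]^d$, we can apply (5) at the four points $z_t$, $z_t'$, $0$ and $(v_t-\bar v_t)/2$. Note that $\Lambda_tv=2(\hat P_t(v/2)-\hat P_t(0))$ and $P\bar v_t=\bar v_t$. When the four bounds hold, we therefore get
$$v_{t+1}=D_tPv_t+(I-D_t)\bar v_t+\eta_t,\qquad\|\eta_t\|_\infty\le4\delta.\tag{8}$$
By induction, with probability at least $1-4s\delta^{10}$, equation (8) holds for all $t<s$ and
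$$v_t\in[-4t\delta,1+4t\delta]^d\subset[-\tfrac12,\tfrac32]^d .$$
We work on this event.

If the first run is clipped at $j$, then $|(Pz_t)_j|\ge\frac13$, so $(P(z_t^2))_j\ge\frac19$ by Jensen's inequality. The same holds for the second run. Hence (8) gives
$$|v_{t+1}-Pv_t|\le18P(z_t^2+z_t'^2)+4\delta,$$
and iterating,
$$|v_s-P^s\mathbf 1_S|\le18(h+h')+4s\delta .$$

On the other hand, clipping forces $\|x_s'-x_s\|_\infty\le1$, so $\|e_s\|_\infty\le\delta$. The vector $v_s-e_s$ is constant on blocks. Thus, for $i\sim j$,
$$|(P^s\mathbf 1_S)_i-(P^s\mathbf 1_S)_j|\le18(h_i+h_j+h_i'+h_j')+10s\delta .$$
The left-hand side is deterministic and at most one. Take expectations, use $\mathbb Eh'\le\mathbb Eh+s\delta$, and then maximize over $S$. Writing $\mu_j$ for row $j$ of $P^s$, we obtain
$$\operatorname{TV}(\mu_i,\mu_j)\le36(\mathbb Eh_i+\mathbb Eh_j)+47s\delta\qquad(i\sim j).\tag{9}$$

Now we use acyclicity. The law $\mu_i$ gives no mass to nodes after $i$, and mass at least $w_i/2$ to nodes before $i$. Testing on these two sets gives
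$$2\operatorname{TV}(\mu_i,\mu_j)\ge\mu_j\{k:k\succ i\}+\tfrac12w_i-\mu_j\{k:k\prec i\}.$$
Average over $i$ drawn from $\mu_j$. The first and last terms cancel by symmetry, leaving
$$\sum_i\mu_j(i)\operatorname{TV}(\mu_i,\mu_j)\ge\tfrac14(P^sw)_j .$$
Combining this with (9) and averaging over $j$ proves the lemma. $\square$

**Lemma B.2.** *If $\operatorname{in}(\mathcal C)\ge\epsilon$, a trial is void with probability at most $1-\nu$.*

*Proof.* A trial is inaccurate with probability at most $5s^2\delta^{10}\le\nu$, so we may assume that an accurate void trial is possible. By (4), $\langle w\rangle\ge\epsilon^2$. Applying (7) to $\hat w$ gives the deterministic inequality $\langle P^sw\rangle\ge\epsilon^2-5s\delta$. For large $C_1$, Lemma B.1 then yields $\mathbb EZ\ge8\lambda$. Since $Z\le2s$,
$$\mathbb P(Z>4\lambda)\ge\frac{4\lambda}{2s}=2\nu .$$
An accurate void trial has $Z\le2s(\nu+6s\delta)\le4\lambda$ by (7). The probability of a void trial is therefore at most $1-2\nu+\nu$. $\square$

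### B.5 Obtaining a cut

**Lemma B.3.** *Suppose an accurate trial ends in spread, and let $t$ be the first index with $V_{t+1}\ge\nu$. Then $f=(1+z_t\circ|z_t|)/2$ is a cut.*

*Proof.* Since $V_0\le\nu^2$, we have $V_t<\nu\le V_{t+1}$. Write $z=z_t$ and $\mathcal D=d^{-1}\sum_{i,j}\tilde W_{ji}(z_i-z_j)^2$. Because $P_{jj}\ge\frac12$,
$$(P(z^2))_j-(Pz)_j^2=\tfrac12\sum_{i,k}P_{ji}P_{jk}(z_i-z_k)^2\ge\tfrac14\sum_i\tilde W_{ji}(z_i-z_j)^2 .$$
Clipping and centering do not increase the mean square. Using (5) and (7),
$$\nu\le V_{t+1}\le(1+\lambda)^2\big(\langle(Pz)^2\rangle+3\delta\big)\le(1+\lambda)^2\big(V_t-\tfrac14\mathcal D+6\delta\big).$$
It follows that $V_t\ge\nu/2$ and $\mathcal D\le9\lambda\nu$.

The definition of $f$ gives
$$\tfrac14(z_i-z_j)^2\le|f_i-f_j|\le|z_j||z_i-z_j|+\tfrac12(z_i-z_j)^2 .$$
By the upper bound, Cauchy–Schwarz and the row-sum condition,
$$\frac1d\sum_{i,j}\tilde W_{ji}|f_i-f_j|\le\sqrt{\mathcal DV_t}+\tfrac12\mathcal D\le4\nu\sqrt\lambda .$$
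By the lower bound and $\bar z=0$,
$$\frac1d\sum_A\frac1{|A|}\sum_{i,j\in A}(f_i-f_j)_+\ge\frac{V_t}4\ge\frac\nu8 .$$
Inside blocks, $W\le\tilde W/\epsilon$. Hence, for large $C_1$,
$$\mathcal E(f)\le\frac{4\nu\sqrt\lambda}\epsilon-\frac{\epsilon\nu}{8\log d}\le-\frac{\epsilon\nu}{16\log d}\le-\delta.\qquad\square$$

We can now describe a stage. Set $\phi=0$. The quantity $\langle\hat W(\mathbf 1)\rangle/\psi'(0)$ estimates $\operatorname{in}(\mathcal C)$ to within $2\delta$. If the estimate is at most $3\epsilon/2$, report $\operatorname{in}(\mathcal C)\le2\epsilon$. Otherwise run trials repeatedly, acting as follows.

- After a spread, return the vector of Lemma B.3.
- After a drift at $f=f^{(u)}$, replace $\phi$ by $\phi-\delta f$ if the observed change was positive, and by $\phi+\delta f$ if it was negative. After the $2\delta^{-2}$-th drift, return $\frac\delta2(\phi-\min_j\phi_j)$.
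- After $1/\delta$ consecutive void trials, give up.

To check the second rule, let $\Phi(\phi)=d^{-1}\sum_{i\sim j}W_{ji}\psi(\phi_i-\phi_j)$. Its derivative in a direction $f\in[0,1]^d$ is $2(\langle Pf\rangle-\langle f\rangle)$, and its second derivative is at most $\frac14$. After an accurate drift, $\langle Pf\rangle-\langle f\rangle$ has the observed sign and absolute value above $\delta$. Each update therefore lowers $\Phi$ by at least $\delta^2$.

After $2\delta^{-2}$ updates, $\Phi\le-2$ and $\max_j\phi_j-\min_j\phi_j\le2/\delta$. The returned vector lies in $[0,1]^d$, and by (4) its value of $\mathcal E$ is at most $\frac\delta2(\Phi+1)\le-\frac\delta2$. It is a cut.

A stage uses at most $1+10s^2\delta^{-3}\le\delta^{-4}$ evaluations. By (5) and Lemma B.2, it fails with probability at most
$$\delta^6+2\delta^{-2}e^{-\nu/\delta}\le\delta^2 .$$
The whole procedure uses at most $C\delta^{-17}$ queries, which is polynomial in $\epsilon^{-1}\log d$, and $O(d)$ further operations per query. $\square$

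## C Proof of Theorem 4.1

To answer a query $v\in[-1,1]^d$, draw a uniform target set $J$ and a vector $g$ of independent random signs. Take one sample with values $g$ on $J$ and one with values $g\circ v$ on $J$. Return the normalized product of the two responses,
$$O(v)=\kappa^{-2}\,(T^Jg+\zeta)\circ\big(T^J(g\circ v)+\zeta'\big),$$
where $\zeta$ and $\zeta'$ are independent copies of $\zeta^J$, given $J$.

This is a random affine map with mean $W^*v$. By (2), conditionally on $J$, each coordinate is a product of two sub-Gaussian variables with variance proxy one. So $O$ is a probe for $W^*$, and all intervention values lie in $[-1,1]$. Apply Theorem 4.2 with $\epsilon/(576\kappa^6)$ in place of $\epsilon$, and then Lemma A.2. $\square$

## D Proof of Theorem 3.1

### D.1 The lower bound

**The prior.** Put $h=\lceil\log d\rceil$, $k=\lfloor d/(2h)\rfloor$ and $\theta=1/36$. Partition the first $2hk\ge d/2$ nodes uniformly at random into layers $A_1,\dots,A_{2h}$ of size $k$. The other nodes are isolated and will be ignored. For $i\in A_{l-1}$ and $j\in A_l$, draw $B_{ji}\sim N(0,\theta/k)$ independently. All other weights vanish and all noise variances are one.

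Condition on the design, and let $N=n+m$. For node $j$, let $x_j\in\mathbb R^N$ list its values and let $y_j\in\mathbb R^N$ list its intervention values, padded with zeros. Let $U_j$ be the coordinate projection onto the samples in which $j$ is not targeted. Define
$$K_0=0,\qquad K_l=\frac1k\sum_{j\in A_l}x_jx_j^\top,\qquad M=\frac1{2hk}\sum_j(N+\|y_j\|^2)^2 .$$
The amplitude and power constraints imply that $M$ has mean at most $6(n+am)^2$ over the design.

Integrate out the weights. Given the partition and the values in earlier layers, the vectors of layer $l$ are independent, with
$$x_j=y_j+U_j\xi_j,\qquad\xi_j\sim N(0,I+\theta K_{l-1}).\tag{10}$$

**Deep layers have nearly the same covariance.** Let $q_l^2=\mathbb E\,k^{-1}\sum_{j\in A_l}\|x_j\|^4$, with $q_0=0$. We have $\|\operatorname{tr}K_l\|_{L^2}\le q_l$, and a centered Gaussian vector satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Hence (10) gives
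$$q_l\le\sqrt3\,(\sqrt M+\theta q_{l-1}),\qquad\text{and so}\qquad q_l\le2\sqrt M .$$

Put $F_j(K)=y_jy_j^\top+U_j(I+\theta K)U_j$. Each $F_j$ preserves positive semidefiniteness and is $\theta$-Lipschitz in Frobenius norm. Their average has a positive semidefinite fixed point $K^*$, which does not depend on the partition. Taking traces shows that $\|K^*\|_F\le\operatorname{tr}K^*\le2\sqrt M$, and that the average of $\|F_j(K^*)\|_F^2$ is at most $4M$. Write
$$K_l-K^*=\frac1k\sum_{j\in A_l}\Big(\big[x_jx_j^\top-F_j(K_{l-1})\big]+\big[F_j(K_{l-1})-F_j(K^*)\big]+\big[F_j(K^*)-K^*\big]\Big).$$
The first brackets are conditionally independent and centered. The third brackets are sampled without replacement from a centered population. Thus $\Delta_l=(\mathbb E\|K_l-K^*\|_F^2)^{1/2}$ satisfies
$$\Delta_l\le\theta\Delta_{l-1}+4\sqrt{M/k}.$$
Since $\Delta_0\le2\sqrt M$, we get $\Delta_l\le7\sqrt{M/k}$ for $l\ge h$.

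**A comparison law.** Let $\mathbb P$ be the joint law of the design, the partition, the data and the estimate. Let $\mathbb Q$ be the law obtained by replacing $K_{l-1}$ with $K^*$ in (10) for all $l>h$. For $S,S'\succeq I$, symmetrizing the relative entropy gives
$$D\big(N(0,S)\,\|\,N(0,S')\big)\le\tfrac12\operatorname{tr}\big(S^{-1}(S-S')S'^{-1}(S-S')\big)\le\tfrac12\|S-S'\|_F^2 .$$
By the chain rule and data processing,
$$D(\mathbb P\|\mathbb Q)\le h\,\mathbb EM\le6h(n+am)^2\le12c^2d .$$

Let $Y$ count the pairs $(i,j)\in A_{l-1}\times A_l$, with $h+2\le l\le2h$, for which $\hat\sigma$ puts $i$ after $j$. Under $\mathbb Q$, the last $h$ layers form a uniform equipartition of the remaining nodes, given the design, the data, the estimate and the first $h$ layers. The conditional mean of $Y$ is therefore $(h-1)k^2/2\ge hk^2/4$.

Exchanging two nodes changes $Y$ by at most $4k$. Exposing the partition one node at a time and applying Azuma's inequality gives
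$$\mathbb Q(Y\le hk^2/8)\le e^{-hk/2048}.$$
For any event $E$, we have $\mathbb P(E)\log(1/\mathbb Q(E))\le D(\mathbb P\|\mathbb Q)+\log2$. For small $c$ and large $d$, it follows that $\mathbb P(Y\le hk^2/8)\le\frac14$.

**From pairs to loss.** Fix the partition and an order with $Y>hk^2/8$. The squared weights of the counted pairs sum to $\theta/k$ times a $\chi_Y^2$ variable, and $\mathbb P(\chi_Y^2\le Y/2)\le e^{-Y/16}$. Since $d!\,e^{-hk^2/128}\to0$, with probability tending to one every such order has
$$L\ge\frac{\theta hk}{16d}\ge\frac\theta{64}.$$

Finally, a standard Gaussian $k\times k$ matrix has norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$. Hence $\|B\|\le\frac12$ with probability tending to one. For large $d$, with probability at least $\frac12$, the model lies in $\mathcal M^\circ$ and $L(\hat\sigma)\ge\theta/64$. This proves (i) with $\epsilon_0=\theta/128$. $\square$

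### D.2 The upper bound

We construct a probe whose samples do not depend on the query. All samples can then be collected before the procedure of Theorem 4.2 starts. We may assume $a\le\sqrt d$. Put $r=\lceil C(\log d+\sqrt d/a)\rceil$.

**The probe.** Draw a uniform target set $J$, and draw $\alpha$ uniformly from $\{a,a/2,a/4,\dots\}\cap[1,a]$. Form $J_0\subset J$ by keeping each target with probability $\alpha^{-2}$. Take three batches of $r$ samples, with values $\alpha g_i$ on $J_0$ and zero on $J\setminus J_0$, using fresh signs $g$ for each sample. Both design constraints hold.

For $i\in J_0$, define
$$\gamma_{ji}=\mathbb E\big[g_i\tanh(R_j/\kappa)\,\big|\,J,\alpha,J_0\big],$$
and let $\hat\gamma^{(0)},\hat\gamma^{(1)},\hat\gamma^{(2)}$ be the empirical versions from the three batches. Let $S_j$ consist of the $\min(r^2,|J_0|)$ indices with the largest $|\hat\gamma^{(0)}_{ji}|$. Set
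$$O(v)_j=\sum_{i\in S_j}\hat\gamma^{(1)}_{ji}\hat\gamma^{(2)}_{ji}v_i .$$
Its mean is $Wv$, where $W_{ji}=\mathbb E[\gamma_{ji}^2\mathbb I\{i\in S_j\}]$. Bessel's inequality gives $\sum_i\gamma_{ji}^2\le1$, and $\gamma_{ji}=0$ whenever $T^J_{ji}=0$. So $W$ is nonnegative and acyclic, with row sums at most one.

**Moments.** Condition on $J$, $\alpha$, $J_0$ and batch zero. Since $|\tanh|\le1$, every fixed vector $u$ satisfies
$$\big\|u^\top(\hat\gamma^{(l)}_j-\gamma_j)\big\|_{L^q}\le C\|u\|_2\sqrt{q/r},\qquad l=1,2 .$$
As $|S_j|\le r^2$, the Euclidean norm of $\hat\gamma^{(2)}_j$ on $S_j$ has $L^q$ norm at most $C\sqrt{qr}$. Write $\hat\gamma^{(1)}_j=\gamma_j+(\hat\gamma^{(1)}_j-\gamma_j)$ and use the independence of the batches. This gives
$$\|O(v)_j\|_{L^q}\le1+C\sqrt{q/r}+C\sqrt{q/r}\,\sqrt{qr}\le C_0q .$$

**Comparison with $W^*$.** Fix $J$, $i\in J$ and $j\notin J$, and put $t=|T^J_{ji}|/\kappa\le1$. Consider the largest level $\alpha$ with $\alpha t\le2$. Then either $\alpha=a$ or $\alpha t>1$. With probability at least $c/(\alpha^2\log d)$, this level is drawn and $i\in J_0$. Condition on that event.

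We have $R_j/\kappa=\pm\alpha tg_i+\rho$, where $\rho$ is independent of $g_i$ and $\mathbb E\rho^2\le1$ by (2). By Markov's inequality, with probability at least $\frac12$,
$$\mathbb E[\rho^2\mid J_0]\le4\qquad\text{and}\qquad|J_0|\le1+4d/\alpha^2 .$$
For such $J_0$ we have $\mathbb P(|\rho|\le4\mid J_0)\ge\frac34$, so for an absolute constant $c_1>0$,
$$|\gamma_{ji}|=\tfrac12\,\mathbb E\big[\tanh(\rho+\alpha t)-\tanh(\rho-\alpha t)\,\big|\,J_0\big]\ge c_1\alpha t .$$

If $\alpha=a$, then $|J_0|\le r^2$ and $i\in S_j$. Otherwise $|\gamma_{ji}|\ge c_1$. By Hoeffding's inequality, with probability at least $\frac12$ all errors in row $j$ of $\hat\gamma^{(0)}$ are at most $c_1/4$. Then at most $4/c_1^2\le r^2$ indices rank as high as $i$, and again $i\in S_j$.

Multiplying these bounds and averaging over $J$ gives $W\ge cW^*/\log d$ entrywise. Each query costs $3r$ samples. Part (ii) follows from Theorem 4.2 with accuracy $c\epsilon/(\kappa^6\log d)$ and Lemma A.2. $\square$

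## E Proof of Theorem 3.2

For each order $\sigma$, regress every variable on its predecessors in the observational sample. Project the resulting matrix, in Frobenius norm, onto the convex set of strictly $\sigma$-triangular matrices of operator norm at most $\frac12$. Call the result $B_\sigma$, and put $G_\sigma=(I-B_\sigma/2)^{-1}$.

For a true order $\sigma^*$, a regression on $k$ predecessors with covariance $\Sigma_k$ has coefficient risk $\tau_j^2\operatorname{tr}(\Sigma_k^{-1})/(n-k-1)\le Cd/n$. With $G=(I-B/2)^{-1}$, the resolvent identity gives
$$\mathbb E\|G_{\sigma^*}-G\|_F^2\le Cd^2/n .$$

Take $m$ samples with independent uniform target sets $J_t$ and sign vectors $g_t$. Put
$$\hat G=I+\frac2m\sum_tR_tg_t^\top,\qquad\bar G=I+\frac2m\sum_tT^{J_t}.$$
By Lemma A.2 and (2), $\mathbb E\|\bar G-G\|_F^2\le Cd/m$. Let $\hat\sigma$ minimize $\|\hat G-G_\sigma\|_F$. Then
$$\|G_{\hat\sigma}-\bar G\|_F^2\le\|G_{\sigma^*}-\bar G\|_F^2+2\max_\sigma\operatorname{tr}\big((G_\sigma-G_{\sigma^*})^\top(\hat G-\bar G)\big).$$

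Given the observations and the targets, each trace is a centered quadratic form in independent signs and standard Gaussians. Its matrix has operator norm at most $C/m$ and squared Frobenius norm at most $Cd/m$. By the Hanson–Wright inequality, it exceeds $x$ with probability at most $2\exp(-cm\min\{x^2/d,x\})$. A union bound over the $d!$ orders bounds the expected maximum by $Cd\sqrt{(\log d)/m}$.

Finally, $\|G^{\hat\sigma}\|_F\le\|G-G_{\hat\sigma}\|_F$. Lemma A.2 gives
$$\mathbb EL(\hat\sigma)\le C\Big(\frac dn+\sqrt{\frac{\log d}m}\Big).\qquad\square$$

## F Proof of Theorem 4.3

**Lower bound.** Form $\lfloor d/2\rfloor\ge d/3$ independent pairs. In each pair, one node is $N(0,1)$ and the other is $\rho$ times the first plus $N(0,1-\rho^2)$ noise, where $\rho^2=1/(12m)$. Choose the orientations independently and uniformly.

Reversing a pair changes the law of a sample only if exactly one of its nodes is targeted, say with value $y$. The other node then has law $N(\rho y,1-\rho^2)$ or $N(0,1)$. The relative entropy in either direction is at most $\rho^2(1+y^2)$.

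By the chain rule and the power constraint, the relative entropies of the full data law under single reversals sum to at most $2\rho^2md$. Their average is thus at most $\frac12$. By Pinsker's and Jensen's inequalities, any estimator reverses at least a quarter of the pairs on average. Its expected loss is at least $\rho^2/12=1/(144m)$.

**Upper bound.** We generate the random graphs required by Lemma A.3. Put $\Lambda=1+\log(d/\epsilon)$. For one graph, draw a uniform target set $J$ and independent uniform variables $u_i\in(0,1)$, and set
$$\alpha_i^2=\Lambda^{-1}\min\{1/u_i,\ d/\epsilon\},\qquad\text{so that}\qquad\mathbb E\alpha_i^2=1 .$$
Take $r=\lceil C\Lambda^2\rceil$ samples with values $\alpha_ig_{ti}$ on $J$, using fresh signs. Include the edge $i\to j$ if
$$\Big|\sum_tg_{ti}R_{tj}\Big|>C_2\sqrt\Lambda\,\Big(\sum_tR_{tj}^2\Big)^{1/2}.$$

If $T^J_{ji}=0$, the signs $g_{ti}$ are independent of the responses $R_{tj}$. By Hoeffding's inequality, such a false edge appears with probability at most $2e^{-C_2^2\Lambda/2}$. For large $C_2$, with probability at least $1-\epsilon$, none of the graphs used in Lemma A.3 has a false edge. We may therefore analyze the graphs with their false edges deleted, at an additional cost of $\epsilon$.

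Fix $J$, a node $j$ and an order $\sigma$, and put $t_i=T^J_{ji}/\kappa$. Call $i$ *loud* if $t_i^2\alpha_i^2\ge1/\Lambda$. These events are independent, and have probability $t_i^2$ whenever $t_i^2\ge\epsilon/d$. Since $\sum_it_i^2\le1$, some node placed after $j$ is loud with probability at least
$$\tfrac12\Big(\sum_{i\text{ after }j}t_i^2-\epsilon\Big).$$

Condition on the first such node $i$ and on its amplitude. The other squared amplitudes still have means at most one. So $R_{\cdot j}/\kappa=\vartheta g_{\cdot i}+\xi$, where $\vartheta^2\ge1/\Lambda$, the vector $\xi$ is independent of $g_{\cdot i}$, and $\mathbb E\|\xi\|^2\le r$.

With probability at least $\frac12$, both $\|\xi\|$ and $|g_{\cdot i}^\top\xi|$ are at most $2\sqrt r$. In that case, for large $C$,
$$\frac{|g_{\cdot i}^\top R_{\cdot j}|}{\|R_{\cdot j}\|}\ge\frac{|\vartheta|\sqrt r-2}{|\vartheta|+2}\ge\frac{\sqrt{r/\Lambda}-2}3>C_2\sqrt\Lambda,$$
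so the edge $i\to j$ is included. Averaging over $J$ gives
$$\sum_{i\text{ after }j}W^*_{ji}\le4\,\mathbb P(\Gamma\text{ has a backward edge into }j)+\epsilon .$$

Lemma A.3 now yields $\mathbb E\,b(W^*,\hat\sigma)\le10\epsilon$ from a fixed design with $C\epsilon^{-1}\Lambda^6$ samples. Take $\epsilon=C\log^6(dm)/m$ and apply Lemma A.2. If this value exceeds $\frac12$, the claim follows from $L\le\kappa^2$. $\square$
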